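# A Short Proof of the Logarithmic Approximation for Bounded Degree Deletion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bounded Degree Deletion asks for a smallest set of nodes whose removal from an unweighted graph leaves no degree above $d$. Ebenlendr, Kolman and Sgall obtained a randomized $O(\log d)$-approximation from a linear program and the algorithmic Lovász Local Lemma.

We derive their theorem from one counting inequality. The algorithm is deterministic and runs in linear time: delete the saturated nodes of a maximal subgraph with degrees at most $2d+1$, and then continue greedily. The same argument bounds the integrality gap of their linear program by $2+\sum_{j=1}^{d}1/j$.

## 1 Introduction

An instance of Bounded Degree Deletion consists of a simple undirected graph $G=(V,E)$ and an integer $d\ge 0$. A set $Z\subseteq V$ is *feasible* if all degrees in $G-Z$ are at most $d$. We look for a feasible set of minimum cardinality.

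The main theorem of Ebenlendr, Kolman and Sgall [2, Theorem 3.8] gives a randomized polynomial-time $(C\ln d)$-approximation for an absolute constant $C$, where necessarily $d\ge2$. This note gives a short, self-contained proof, with $C=9$ and a deterministic linear-time algorithm.

Two textbook algorithms for the case $d=0$, which is Vertex Cover, suggest how to proceed. The first repeatedly deletes a node of maximum degree. For general $d$ it becomes the rule of deleting the node that most reduces the total amount by which degrees exceed $d$. This rule alone is not enough, since its ratio grows with the size of the graph even for $d=0$ [5]. The second algorithm, attributed to Gavril and Yannakakis (see [8]), deletes the nodes covered by a maximal matching.

We run the second algorithm with a maximal subgraph of degree at most $2d+1$ in place of the matching, and finish with the first. The key observation is that the usual inequality behind the greedy rule holds in every subgraph of $G$, induced or not. Applied to the maximal subgraph, it bounds both the number of nodes deleted in the first step and the work left for the second. Section 3 contains the whole proof.

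In Section 4 we show that the same output has size at most $2+\sum_{j=1}^{d}1/j$ times the optimum of the linear program of [2]. Hence the upper bound on the integrality gap, which [2] obtains from its rounding procedure, is recovered as well.

### Previous work and motivation

A feasible set leaves a graph that is nearly independent, and so nearly a clique in the complement. Such relaxed cliques were introduced for the study of social networks [9]. See [2] for applications to noisy data and [3] for directed variants. Unless P = NP, the ratio $\ln d-O(\ln\ln d)$ is a lower bound for polynomial-time algorithms [1].

We know of three earlier proofs of a logarithmic ratio.

- The closest is that of Okun and Barak [7], which predates [2]. They combine the local ratio technique with the greedy algorithm for multicovering and obtain the ratio $2+\ln d$, also when each node has its own degree bound of at most $d$. We do not improve this ratio: for $d\ge1$, our bound in Section 4 exceeds it by at most $1$.
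- Ebenlendr, Kolman and Sgall [2] solve an exponentially large linear program and round it using Chernoff bounds and an algorithmic Local Lemma.
- Guruswami and Lee [4] reduce the maximum degree to $O(d)$ by repeatedly solving a Sherali–Adams relaxation. They then invoke the analysis of the greedy algorithm for Constrained Set Multicover.

Thus the plan of first lowering the degrees and then acting greedily comes from earlier work [4, 7]. Our treatment of the greedy step, including the harmonic sum in Section 4, follows the classical covering arguments of Johnson [5], Lovász [6] and Wolsey [10].

What we believe to be new is the use of a maximal subgraph to lower the degrees, and the fact that the greedy inequality already pays for this step. The earlier proofs need a second technique there, either local ratio or linear programming. The proof in Section 3 needs none: it has no node weights, no fractional solution and no appeal to an outside theorem.

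## 2 Preliminaries

Throughout, $k$ is the minimum size of a feasible set for $G$. Let $H$ be a subgraph of $G$, not necessarily induced, and let $N_H(v)$ be the set of neighbors of a node $v$ in $H$. The *excess* of $v$ and the *total excess* of $H$ are

$$e_H(v)=\max\{0,\,|N_H(v)|-d\},\qquad \Phi(H)=\sum_{v\in V(H)}e_H(v).$$

A node is *heavy* in $H$ if its excess is positive. A set $Z$ is feasible exactly when $\Phi(G-Z)=0$.

The *gain* of $v$ is $g_H(v)=\Phi(H)-\Phi(H-v)$. Deleting $v$ removes its own excess and one unit from each heavy neighbor, so

$$g_H(v)=e_H(v)+|\{u\in N_H(v) : u\text{ is heavy in }H\}|. \tag{1}$$

We write $g(H)$ for the largest gain in $H$, with $g(H)=0$ if $H$ has no nodes.

## 3 The approximation algorithm

The algorithm has two steps. The first brings the total excess down to at most $(3d+2)k$, and the second removes the rest.

> **Step 1.** Start with $M=(V,\emptyset)$. Scan the edges of $G$ in any order, and add an edge to $M$ if both its ends currently have degree less than $2d+1$ in $M$. Let $S$ be the set of *saturated* nodes, those whose final degree in $M$ is $2d+1$.
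>
> **Step 2.** Set $H=G-S$. While $\Phi(H)>0$, delete from $H$ a node of largest gain.
>
> **Output** the set $Z$ consisting of $S$ and the nodes deleted in Step 2.

One inequality controls both steps.

**Lemma 3.1** *Every subgraph $H$ of $G$ satisfies $\Phi(H)\le k\cdot g(H)$.*

**Proof.** Let $Z^*$ be a feasible set of size $k$, and let $u$ be heavy in $H$. If $u\in Z^*$, charge its excess to $u$ itself. Otherwise at least $e_H(u)$ nodes of $N_H(u)$ lie in $Z^*$, and we charge one unit to each of them. The total charge is at least $\Phi(H)$. Only nodes of $Z^*\cap V(H)$ are charged, and by (1) none is charged more than its gain. $\square$

**Theorem 3.2** *For every $d\ge0$, the algorithm outputs in polynomial time a feasible set $Z$ with $|Z|\le(4+\ln(3d+2))\,k$. For $d\ge2$ it is therefore a deterministic $(9\ln d)$-approximation algorithm for* Bounded Degree Deletion.

**Proof.** Step 2 stops after at most $|V|$ iterations, with $\Phi(G-Z)=0$. So the time is polynomial and $Z$ is feasible. If $k=0$, then all degrees are at most $d$ and $Z=\emptyset$. Assume $k\ge1$.

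In $M$, every node has excess at most $d+1$ and at most $2d+1$ neighbors. Thus $g(M)\le 3d+2$, and Lemma 3.1 gives

$$\Phi(M)\le(3d+2)\,k. \tag{2}$$

Each node of $S$ has excess $d+1$ in $M$, so $|S|\le3k$.

Every edge rejected in Step 1 has an end in $S$. Hence $G-S=M-S$, and by (2), Step 2 starts with $\Phi(H)\le(3d+2)k$. By Lemma 3.1, each iteration multiplies $\Phi(H)$ by at most $1-1/k<\exp(-1/k)$. So $\Phi(H)<k$ after at most $\lceil k\ln(3d+2)\rceil$ iterations. Since $\Phi(H)$ is an integer that drops in each iteration, at most $k-1$ more follow. Altogether,

$$|Z|\le 3k+\lceil k\ln(3d+2)\rceil+k-1\le(4+\ln(3d+2))\,k.$$

For $d\ge2$ we have $4\le6\ln d$ and $3d+2\le d^3$, which gives the ratio $9\ln d$. $\square$

**Running time.** The algorithm can be implemented in time $O(|V|+|E|)$, independently of $d$. Step 1 is a single scan. In Step 2, maintain the degrees and keep the nodes in doubly linked buckets indexed by gain. By (1), the gain of a remaining node changes only when a neighbor is deleted or stops being heavy. Each of these events happens at most once per node and is handled by one scan of its adjacency list. Gains start at no more than $2|V|$ and never increase, so the pointer to the highest nonempty bucket moves $O(|V|)$ times in total.

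## 4 The integrality gap

The relaxation studied in [2] has a variable $x_v\in[0,1]$ for each node. It minimizes $\sum_{v\in V}x_v$ subject to

$$(|L|-d)\,x_u+\sum_{v\in L}x_v\ \ge\ |L|-d\qquad\text{for all }u\in V\text{ and }L\subseteq N_G(u)\text{ with }|L|>d. \tag{3}$$

Let $\ell$ be its optimum. The indicator vector of a feasible set satisfies (3), so $\ell\le k$. Although our algorithm never solves this program, its output can be compared with $\ell$. We also count more carefully here, to get a better constant.

**Theorem 4.1** *For every $d\ge0$, the output of the algorithm satisfies*

$$|Z|\le\Bigl(2+\sum_{j=1}^{d}\frac1j\Bigr)\,\ell.$$

*In particular, both the approximation ratio and the integrality gap of (3) are at most $2$ for $d=0$ and at most $3+\ln d$ for $d\ge1$.*

**Proof.** Let $x$ be an optimal solution of the relaxation, and let $H$ be a subgraph of $G$. Add up the constraints (3) with $L=N_H(u)$ over all nodes $u$ that are heavy in $H$. By (1), the coefficient of $x_v$ in the sum is $g_H(v)$. Therefore

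$$\Phi(H)\le\sum_{v\in V(H)}g_H(v)\,x_v\le\ell\cdot g(H). \tag{4}$$

In particular, $\Phi(M)\le(3d+2)\ell$. If $\ell=0$, then (4) gives $\Phi(G)=0$ and so $Z=\emptyset$. Otherwise, define for $y>0$ the nonincreasing function

$$p(y)=\frac{1}{\min\{d+1,\ \lceil y/\ell\rceil\}}.$$

Deleting $S$ from $M$ lowers the total excess by at least $(d+1)|S|$, and $p\ge1/(d+1)$ everywhere. So the integral of $p$ over $(\Phi(M-S),\Phi(M)]$ is at least $|S|$.

Next consider an iteration of Step 2 that lowers the total excess from $a$ to $b$. By (4), the integer $a-b$ is at least $\lceil a/\ell\rceil$. On $(b,a]$ we have $p\ge1/\lceil a/\ell\rceil$, so the integral of $p$ over this interval is at least $1$.

Since $G-S=M-S$, these intervals together partition $(0,\Phi(M)]$. Hence

$$|Z|\le\int_0^{(3d+2)\ell}p(y)\,\mathrm{d}y=\ell\sum_{j=1}^{3d+2}\frac1{\min\{d+1,j\}}=\Bigl(\sum_{j=1}^{d}\frac1j+2\Bigr)\,\ell.\qquad\square$$

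The order of this bound is best possible, by the instances with integrality gap $\Omega(\log d)$ constructed in [2, Theorem 4.1].
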